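\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Root-$N$ Estimation of Bundle Choice Models\\ with Unknown Monotone Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We estimate the preference coefficients of a bundle choice model in which each stand-alone utility and each interaction effect is an unknown monotone function of a linear index, with a nonseparable error. The existing $\sqrt N$ theory for this model covers two goods, excludes common regressors, and needs more derivatives as covariates are added. Our estimator allows any number of goods and common regressors. It needs no smoothness of the covariate distribution and only a Lipschitz condition on the choice probabilities. Under unrestricted preference heterogeneity it is $\sqrt N$-consistent up to a logarithmic factor. If the errors are not almost perfectly dependent and the utilities satisfy mild spread and moment conditions, it is $\sqrt N$-asymptotically normal and attains the efficiency bound of the multi-index model. The proof uses the additivity of utility across components in place of higher-order smoothness.

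\medskip
\noindent{\small\emph{JEL classification}: C13, C14, C35.}

\noindent{\small\emph{Keywords}: Bundle choice; Multi-index models; Balancing weights; Semiparametric efficiency.}
\end{abstract}

\section{Introduction}

A household that pays for both broadband and television is choosing a set of goods, and the value of the set need not be the sum of the values of its members. Applied work on such choices, such as Gentzkow (2007), is largely parametric. Fox and Lazzati (2017) and Allen and Rehbeck (2022) studied identification without a parametric error distribution, and Wang (2023) developed semiparametric tests for substitution and complementarity.

Our starting point is Ouyang and Yang (2023), henceforth OY. In their two-good model, utilities are unknown monotone functions of three linear indices. Building on Han (1987) and Khan, Ouyang, and Tamer (2021), they proposed a kernel-weighted maximum rank correlation (MRC) estimator. Their Theorem 2.2 shows that it is $\sqrt N$-asymptotically normal. That theorem requires the choice probabilities and the covariate density to have, between them, more derivatives than there are matched covariates. It also excludes coefficients on common regressors, such as income, whose effects differ across alternatives. For these OY proposed a second estimator, proved its consistency, and left its rate open.

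We remove both restrictions and allow any number of goods. The only smoothness we require is a Lipschitz condition on the square roots of the choice probabilities. Our main result, Theorem \ref{T:main}, has two parts. With errors of arbitrary dimension and dependence, all coefficients are estimated with error $o_p(N^{-1/2}\log^2N)$. Under a mild nondegeneracy condition on the errors, which involves no derivatives, the same estimator is $\sqrt N$-asymptotically normal and attains the efficiency bound of the multi-index model. Both parts hold at every parameter value that satisfies the assumptions, and the covariates may be unbounded.

These conclusions do not follow from the literature on general multi-index models. The $\sqrt N$-consistent estimators of Ichimura and Lee (1991), Lee (1995), Donkers and Schafgans (2008), Ma and Zhu (2013), and Ahn et al.\ (2018) use kernel smoothing, with smoothness requirements that grow with the number of indices or covariates. For a link with a Lipschitz gradient, Hristache et al.\ (2001) obtained the $\sqrt N$ rate with at most three indices. Dalalyan, Juditsky, and Spokoiny (2008) reached four, up to a logarithm. None of these results covers a link that is merely Lipschitz, and three goods already generate seven indices. Chen, Gao, and Wen (2025) work under a weaker single-crossing restriction, at rates slower than $\sqrt N$. In general, positive information does not guarantee that the $\sqrt N$ rate is attainable (Ritov and Bickel, 1990).

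We replace matching with balancing weights, an idea taken from Zubizarreta (2015) and Hirshberg and Wager (2021); see also Gu et al.\ (2026). Hirshberg and Wager showed that balancing a Donsker class can give efficiency with no smoothness of the ideal weights. Our class of choice probabilities is not Donsker, because it contains the lower layers of the plane (Dudley, 1999). The class of all monotone links is far larger still (Gao and Wellner, 2007). The new step is Lemma \ref{L:key}, which shows that bundle choice probabilities can nevertheless be balanced accurately in any dimension. Its proof writes them as mixtures of deterministic choice patterns, as in Kitamura and Stoye (2018). It then combines chaining with a version of Maurey's sampling argument (Pisier, 1981) on a product grid. Newton steps with sample splitting go back at least to Bickel (1982), and geometrically growing batches appear in Frostig et al.\ (2015).

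Section \ref{S:model} describes the model, the estimator, and the results, and Section \ref{S:concl} concludes. Appendix \ref{A:main} proves the theorems from a sequence of lemmas, which are proved in Appendix \ref{A:lemmas}.

\begin{notation}
A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $\|\cdot\|_2$ the $L_2(P)$ norm. For a block of $n$ observations, $\Pn$ is the sample mean, $\langle a,b\rangle_n=\Pn(ab)$, and $\|a\|_n^2=\Pn\|a\|^2$. We write $|H|$ for the Lebesgue measure of $H\subset\R$, and set $\log_+x=\max\{\log x,0\}$ and $0/0=0$. The letter $C$ denotes positive constants that may depend on the data generating process but not on the sample size.
\end{notation}

\section{Cross-Sectional Model}\label{S:model}

An agent chooses from a finite set $\mathcal D$. The utility of alternative $d$ is a sum of some of $q$ components:
\begin{equation}\label{model}
U_d=\sum_{j=1}^q a_{dj}F_j(V_j,\epsilon_j),\qquad V=V(\theta),\qquad V(\vartheta)\equiv X^{(1)}+\tilde X\vartheta .
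\end{equation}
The vectors $a_d\in\{0,1\}^q$ are known and distinct. The vector $X^{(1)}\in\R^q$ collects the regressors whose coefficients are normalized to one, and the $q\times k$ matrix $\tilde X$ collects the others. The parameter $\theta$ lies in a known compact set $\Theta\subset\R^k$. The functions $F_j$ and the law of $\epsilon=(\epsilon_1,\dots,\epsilon_q)$ are unknown, and each $\epsilon_j$ may take values in any measurable space.

In the \emph{$J$-good bundle model}, the alternatives $d$ are the subsets of $\{1,\dots,J\}$, the components $j$ are the nonempty subsets, and $a_{dj}=1[j\subseteq d]$. Thus $q=2^J-1$. The model of OY with common regressors $S$ is the case $J=2$ with
\[
V=(X_1'\beta+S'\rho_1,\ X_2'\beta+S'\rho_2,\ W'\gamma+S'\rho_b)',\qquad F_3(v,\eta)=\eta F_b(v).
\]

Let $y_d(u)$ indicate that $d$ maximizes $a_d'u$, with ties broken by a fixed ordering of $\mathcal D$. Write $F(v,e)=(F_j(v_j,e_j))_{j\le q}$. We observe $Z=(X^{(1)},\tilde X)$ and $Y=(Y_d)_{d\in\mathcal D}$, where $Y_d=y_d(F(V,\epsilon))$. Define
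\[
p_d(v)=\E[y_d(F(v,\epsilon))],\qquad p=(p_d)_{d\in\mathcal D},\qquad s_d=\sqrt{p_d}.
\]

\subsection{Identification}

We maintain the following conditions.
\begin{itemize}
\item[\textbf{CB1}] (i) $\{(Y_i,Z_i)\}_{i=1}^N$ is a random sample, (ii) $\epsilon$ is independent of $Z$, and (iii) each $F_j$ is real-valued, measurable, and nondecreasing in its first argument.
\item[\textbf{CB2}] (i) $\E\|Z\|^2<\infty$, (ii) $X^{(1)}$ has a Lebesgue density $f(\cdot|\tilde X)$ conditional on $\tilde X$, and (iii) the density of $V(\vartheta)$ is bounded uniformly over $\vartheta$ in a neighborhood of $\theta$.
\item[\textbf{CB3}] There is a measurable $\Lambda:\R^q\to[0,\infty]$ with $\E[\Lambda(V)^2(1+\|\tilde X\|^2)]<\infty$ such that $|s_d(\bar v)-s_d(v)|\le\Lambda(v)\|\bar v-v\|$ for all $v,\bar v$, and $d$.
\end{itemize}

Assumption CB1 gives $P(Y_d=1|Z)=p_d(V)$. Assumption CB2 allows $\tilde X$ to be discrete, and its part (iii) holds if $f$ is bounded. No density needs to be continuous or bounded away from zero.

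By Stepanov's theorem (Federer, 1969, Theorem 3.1.9), a function on $\R^q$ is differentiable at almost every point at which its difference quotients are bounded. Hence $s_d$ is differentiable at $V$ almost surely. Define
\begin{equation}\label{score}
\begin{gathered}
\ell_d=2\tilde X'\nabla s_d(V),\qquad g_d=\ell_d-\E[\ell_d|V],\\
\psi=\sum_{d}\frac{g_d}{s_d(V)}\{Y_d-p_d(V)\},\qquad \I=\sum_d\E[g_dg_d'].
\end{gathered}
\end{equation}
Where $s_d(V)=0$, the function $s_d$ is at a minimum, so $\ell_d=g_d=0$. Differentiating $\sum_dp_d=1$ gives $\sum_ds_d(V)g_d=0$. It follows that $\E[\psi|Z]=0$ and $\E[\psi\psi']=\I$.

\begin{itemize}
\item[\textbf{CB4}] (i) There is no $\vartheta\in\Theta\setminus\{\theta\}$ for which $p(V)$ is almost surely a function of $V(\vartheta)$, and (ii) $\I$ is nonsingular.
\end{itemize}

These are the global and local identification conditions of an index model. The following result, proved in Appendix \ref{A:main}, derives them from support and rank conditions similar to those of OY.

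\begin{theorem}\label{T:id}
In the $J$-good bundle model, suppose Assumptions CB1--CB3 hold and $p$ is locally Lipschitz. Suppose also that (i) $f(\cdot|\tilde X)$ is positive almost everywhere, (ii) $\tilde X\Delta$ is not almost surely constant for any $\Delta\ne0$, (iii) $F_j(v,\epsilon_j)\to\infty$ almost surely as $v\to\infty$ for each $j$, and (iv) the empty bundle is chosen with positive probability. Then Assumption CB4 holds.
\end{theorem}

\subsection{Balancing Estimator}

Consider a trial value $\vartheta$ and weights $w_{id}\in\R^k$ that do not depend on the outcomes being averaged. The statistic $\Psi(\vartheta)=\sum_d\Pn[w_dY_d]$ satisfies
\begin{equation}\label{decomp}
\begin{split}
\Psi(\vartheta)={}&\sum_d\Pn[w_d\{Y_d-p_d(V)\}]+\sum_d\Pn[w_d\{p_d(V)-p_d(V(\vartheta))\}]\\
&+\sum_d\Pn[w_d\,p_d(V(\vartheta))].
\end{split}
\end{equation}
If $w_d$ is close to $g_d/s_d(V)$, the first two terms are close to $\Pn\psi$ and $\I(\theta-\vartheta)$. We call the third term the \emph{imbalance}. The estimator chooses the weights so that the imbalance is negligible although $p$ is unknown.

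Set $h=(\log N)^{-2}$, $T=\lfloor\frac12\log_2N\rfloor$, and $N_t=\lfloor2^{t-T}N\rfloor$. Block 0 consists of the first $N_0$ observations. For $t=1,\dots,T$, block $t$ consists of the next $n_t=N_t-N_{t-1}$ observations. The block sizes start near $\sqrt N$ and then double. We take $N$ large enough for all definitions below to make sense.

\medskip\noindent\textbf{Step 1: pilot estimates from block 0.}
Divide $\R^q$ into cubes of side $h^2$, and merge those that do not meet $[-h^{-2},h^{-2}]^q$ into one cell. Let $\tilde\theta$ minimize, over a minimal $h^2$-net of $\Theta$, the residual sum of squares from regressing $Y$ on the cell indicators of $V(\vartheta)$.

Next divide the space of $Z$ into a grid of boxes with side $h$ in the coordinates of $X^{(1)}$ and side $h^2$ in those of $\tilde X$. Call a box \emph{full} if it holds at least $N^{1/4}$ observations. Let $\hat p_d(z)$ be the frequency of $d$ in the box containing $z$, and let $\hat s_d=h+\sqrt{\hat p_d}$. Let $z^j$ be $z$ with $h$ added to the $j$th coordinate of $x^{(1)}$. Define
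\[
\hat\ell_d(z)=2\tilde x'\hat\nabla_d(z),\qquad \hat\nabla_{dj}(z)=\{\hat s_d(z^j)-\hat s_d(z)\}/h,
\]
except that $\hat\nabla_{dj}(z)=0$ unless the boxes of $z$ and $z^j$ are both full.

\medskip\noindent\textbf{Step 2: weights on a block of size $n$ at a trial value $\vartheta$.}
Let $r=\log\log n$, $\V=[-r,r)^q$, and $G=\lfloor n^{2/(2q+1)}\rfloor$. Divide $\V$ into $G^q$ equal cubes. Let $\mathcal P$ be the space of functions that vanish outside $\V$ and are polynomials of degree at most $q/2$ on each cube.

A \emph{$K$-step function} is constant on each cell of a partition of $[-r,r)$ into at most $K$ intervals, which may be single points. Let $\mathcal C_d(L,K)$ be the class of functions that vanish outside $\V$ and on $\V$ have the form
\begin{equation}\label{chi}
\chi(v)=\sum_{m\in A}\Big\{y_d\big((u_{jm_j}(v_j))_{j\le q}\big)-y_d\big((\bar u_{jm_j}(v_j))_{j\le q}\big)\Big\}.
\end{equation}
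Here $A\subseteq\{1,\dots,L\}^q$, and $u_{jl}$ and $\bar u_{jl}$, for $j\le q$ and $l\le L$, are $K$-step functions. Thus $\chi$ compares the demand for $d$ in two artificial populations, each formed by combining $L$ versions of every utility component.

Let $\W_d$ be the set of $w\in\R^n$ such that
\begin{align}
&|w_i|\le1[V_i(\vartheta)\in\V]\log n&&\text{for all }i,\label{W1}\\
&\langle w,\varphi(V(\vartheta))\rangle_n=0&&\text{for all }\varphi\in\mathcal P,\label{W2}\\
&|\langle w,\chi(V(\vartheta))\rangle_n|\le r\sqrt{\frac{LK\log n}{n}}\,\|\chi(V(\vartheta))\|_n&&\text{for all }\chi\in\mathcal C_d(L,K),\label{W3}
\end{align}
where \eqref{W3} is imposed for all positive integers with $L^q\le K\le n$. The set $\W_d$ is a convex polytope containing zero. Each of the $k$ coordinates of $w_d$ is defined as the unique minimizer over $w\in\W_d$ of
\begin{equation}\label{qp}
\|\hat s_d(Z)\,w-\hat\ell_d(Z)\|_n,
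\end{equation}
with $\hat\ell_d$ replaced by the corresponding coordinate. We write $\Psi_t(\vartheta)$ for the statistic \eqref{decomp} computed on block $t$ with these weights.

\medskip\noindent\textbf{Step 3: updating.}
Compute $\hat\I=\sum_d\Pn[\hat s_d^2w_dw_d']$ on block 1 at $\vartheta=\tilde\theta$, and set $\theta_1=\tilde\theta$. For $t=2,\dots,T$, let $\bar\theta_{t-1}$ be the projection of $\theta_{t-1}$ onto the closed ball of radius $h$ around $\tilde\theta$. Define
\begin{equation}\label{est}
\theta_t=\bar\theta_{t-1}+\hat\I^{-1}\Psi_t(\bar\theta_{t-1}),\qquad
\hat\theta=\frac{1}{N-N_1}\sum_{t=2}^Tn_t\theta_t ,
\end{equation}
using a generalized inverse if $\hat\I$ is singular.

\medskip
The exact $\sqrt N$ rate requires one more condition. Let $\kappa_j(v,\delta)=\sup_{x}P(|F_j(v,\epsilon_j)-x|\le\delta)$.

\begin{itemize}
\item[\textbf{CB5}] At least one of (a) and (b) holds.
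\begin{itemize}
\item[(a)] The law of $\epsilon$ has a density $c$ with respect to the product of its marginals, and $\E[\log_+^2c(\epsilon)]<\infty$. Moreover, for some $\alpha>0$ and all $j$, $R\ge1$, and $\delta>0$,
\begin{equation}\label{spread}
\int_{-R}^R\kappa_j(v,\delta)\,dv\le C\exp(CR)\,\delta^\alpha,\qquad \E|F_j(\pm R,\epsilon_j)|^\alpha\le C\exp(CR).
\end{equation}
\item[(b)] The function $p$ has bounded continuous derivatives of order $\lfloor q/2\rfloor+1$.
\end{itemize}
\end{itemize}

Case (a) is the case of interest. Case (b) is included so that the theorem also covers the classical smooth setting. For scalar errors, the condition on $c$ holds whenever $\epsilon$ has a bounded density and $\E\log^2(1+\|\epsilon\|)<\infty$.\footnote{If $f_j$ are the marginal densities, then $\log_+c(\epsilon)\le C+\sum_j\log_+\{1/f_j(\epsilon_j)\}$. Now use $\E[f_*(\epsilon_j)/f_j(\epsilon_j)]\le1$, where $f_*$ is the Cauchy density.} Condition \eqref{spread} holds if the density and the absolute mean of $F_j(v,\epsilon_j)$ are at most $C\exp(C|v|)$. It also holds for the interaction term $\eta F_b(v)$ of OY, which degenerates at $v=0$, if $\eta$ has a bounded density and a finite mean and
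\[
C^{-1}\min\{|v|,1\}^C\le|F_b(v)|\le C\exp(C|v|).
\]
In that case $\kappa_3(v,\delta)\le(C\delta/|F_b(v)|)^\alpha$ for every $\alpha\le1$, and a small $\alpha$ makes this locally integrable.

\begin{theorem}\label{T:main}
Suppose Assumptions CB1--CB4 hold.
\begin{itemize}
\item[(i)] $\hat\theta-\theta=o_p(N^{-1/2}\log^2N)$.
\item[(ii)] If Assumption CB5 also holds, then
\[
\sqrt N(\hat\theta-\theta)=\I^{-1}\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1)\overset{d}{\to}N(0,\I^{-1}).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{A:main}. The reason that $q$ does not enter the rate is the following. Replacing each monotone component by a $K$-step function changes an agent's choice only on a set of measure about $1/K$. Because utility is additive, the resulting choice pattern has only about $qK$ parameters. Each doubling of $K$ therefore adds about $n^{-1/2}$ to the imbalance, and there are $O(\log n)$ doublings. This explains part (i). Under CB5(a), $L$ draws of each error can be recombined into $L^q$ agents. The number of parameters grows by the factor $L$, while the mean squared error of their average falls by the factor $L^2$. This gain removes the logarithm.

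\begin{remark}
Assumption C5(iii) of OY asks for $\kappa_{1\beta}$ derivatives of the choice probabilities and $\kappa_{2\beta}$ derivatives of the covariate densities, with $\kappa_{1\beta}+\kappa_{2\beta}>k_1+k_2$. If $\kappa_{1\beta}\ge2$, then CB5(b) holds, since $q=3$. So does CB3 with constant $\Lambda$, since $\|\nabla p_d\|^2\le2p_d\sup\|\nabla^2p_d\|$.

For an example with a rough link, take $F_j(v,\epsilon_j)=\phi_j(v)+\epsilon_j$ for $j=1,2$ and $F_3(v,\eta)=\eta F_b(v)$. Let $\phi_1,\phi_2,F_b$ be any increasing Lipschitz functions with $|F_b(v)|\ge|v|/C$. Let $(\epsilon_1,\epsilon_2)$ be nonsingular normal, and let $\eta$ be independent of them, bounded, and have a bounded density. Then CB5(a) holds. A change of $t$ in the third component is offset, in every comparison involving $d$, by moving the first two by $\pm t$. A shift in the mean of a normal vector moves the square root of any probability by at most a multiple of the shift. Hence CB3 holds, although $p$ need not be continuously differentiable.
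\end{remark}

\begin{remark}
The theorem has two limitations. It is pointwise in the data generating process, as is Theorem 2.2 of OY. Also, \eqref{W3} contains a very large number of constraints, and we do not claim that the estimator can be computed quickly or that it outperforms the MRC estimator in small samples.
\end{remark}

\subsection{Efficiency and Inference}

Consider the multi-index model $P(Y_d=1|Z)=p_d(V(\theta))$, in which the link $p$ and the law of $Z$ are unrestricted. The score for $\theta$ is $\sum_dY_d\ell_d/s_d(V)$. The nuisance scores span the mean-zero functions of $Z$ and the functions of $(Y,V)$ with mean zero given $V$. Since $Y$ is independent of $Z$ given $V$, the projection of the score on this space is $\sum_dY_d\E[\ell_d|V]/s_d(V)$, and the residual is $\psi$. Thus $\I^{-1}$ is the usual multi-index bound (Lee, 1995). No estimator that is regular in this model has a smaller asymptotic variance (Bickel et al., 1993). We do not claim that the additional restrictions in \eqref{model} carry no further information.

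Standard errors require no resampling.

\begin{theorem}\label{T:inf}
Under Assumptions CB1--CB4, $\hat\I\overset{p}{\to}\I$. If Assumption CB5 also holds, then $(N\hat\I)^{1/2}(\hat\theta-\theta)\overset{d}{\to}N(0,I_k)$.
\end{theorem}

\section{Conclusions}\label{S:concl}

We have shown that all index coefficients of a bundle choice model with unknown monotone utilities can be estimated at the $\sqrt N$ rate, with the multi-index efficient variance and without higher-order smoothness. The result holds for any number of goods and covers common regressors.

Several questions remain open. We do not know whether a logarithmic loss is unavoidable when Assumption CB5 fails, or whether the same rates can be attained in polynomial time. Our argument also relies on the independence of errors and covariates, so it does not apply to panel models with fixed effects.

\appendix
\section{Proofs for the Cross-Sectional Model}\label{A:main}

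\subsection{Proof of Theorem \ref{T:id}}

\begin{proof}
We first show that $p(\cdot+t)=p$ implies $t=0$. Otherwise, take a set of goods $j$ that is minimal under inclusion among those with $t_j\ne0$. Replacing $t$ by $-t$ if necessary, assume $t_j>0$. Along $v+mt$, $m=1,2,\dots$, the only component of $U_j$ that changes is $F_j$, so $U_j\to\infty$ almost surely. Hence $p_\emptyset(v)=\lim_mp_\emptyset(v+mt)=0$ for every $v$, contradicting (iv).

Suppose $p(V)=\pi(V(\vartheta))$ almost surely, with $\Delta=\theta-\vartheta\ne0$. By (i), for almost every value $x$ of $\tilde X$, we have $p(v+x\Delta)=\pi(v)$ for almost every $v$. By (ii), two such values $x,\bar x$ satisfy $t=(x-\bar x)\Delta\ne0$. Continuity gives $p(\cdot+t)=p$, a contradiction.

Suppose $\Delta'\I\Delta=0$ with $\Delta\ne0$. Then $(\tilde X\Delta)'\nabla p_d(V)=s_d(V)\ell_d'\Delta$ is a function of $V$ for every $d$. The same argument yields $t\ne0$ with $t'\nabla p_d=0$ almost everywhere for every $d$. Since $p$ is locally Lipschitz, $p(\cdot+t)=p$, again a contradiction.
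\end{proof}

\subsection{Proofs of Theorems \ref{T:main} and \ref{T:inf}}

Assumptions CB1--CB4 are in force from now on. Let $\Pi_\vartheta\xi=\E[\xi|V(\vartheta)]$ and $\Delta=\vartheta-\theta$. Set $\lambda_N=1$ if CB5 holds and $\lambda_N=\log^2N$ otherwise. By CB3 and dominated convergence, as $\Delta\to0$,
\begin{equation}\label{dqm}
\begin{split}
\|s_d(V(\vartheta))-s_d(V)-\tfrac12\ell_d'\Delta\|_2&=o(\|\Delta\|),\\
\|p_d(V(\vartheta))-p_d(V)-s_d(V)\ell_d'\Delta\|_2&=o(\|\Delta\|).
\end{split}
\end{equation}

The proof uses six lemmas. Lemmas \ref{L:cont} and \ref{L:pilot} concern the pilot estimates. Lemmas \ref{L:feas} and \ref{L:weights} show that the constraints \eqref{W1}--\eqref{W3} are loose enough for the weights to approach $g_d/s_d(V)$. Lemma \ref{L:key} shows that they are tight enough to control the imbalance. Lemma \ref{L:step} combines these facts into an expansion of $\Psi$.

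\begin{lemma}\label{L:cont}
(i) For every square-integrable function $\xi$ of $Z$, the map $\vartheta\mapsto\Pi_\vartheta\xi$ is continuous in $L_2$. (ii) $Q(\vartheta)\equiv\E\|p(V)-\Pi_\vartheta p(V)\|^2\ge\|\vartheta-\theta\|^2/C$ on $\Theta$.
\end{lemma}

\begin{lemma}\label{L:pilot}
There are constants $\varepsilon_N\to0$ such that, with probability tending to one, for all $d$,
\begin{equation}\label{good}
\|\tilde\theta-\theta\|\le h,\qquad\|\hat s_d(Z)-s_d(V)\|_2\le Ch,\qquad\|\hat\ell_d(Z)-\ell_d\|_2\le\varepsilon_N ,
\end{equation}
where the $L_2$ norms integrate over a new draw of $Z$.
\end{lemma}

In Lemmas \ref{L:feas}--\ref{L:step} we fix, for each $N$, a block size $n\in[\sqrt N/2,N]$, a point $\vartheta$ with $\|\Delta\|\le2h$, and a realization of block 0 satisfying \eqref{good}. Probabilities refer to a new block of size $n$. Because these sequences are arbitrary, the conclusions hold uniformly over all such choices. Note that $h\log n\to0$.

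\begin{lemma}\label{L:feas}
Let $\xi_N$ be uniformly bounded functions of $Z$ with $\Pi_\vartheta\xi_N=0$. There is a random $w^*\in\R^n$ such that $P(w^*\in\W_d)\to1$ and $\E\|w^*-\xi_N\|_n^2\to0$.
\end{lemma}

\begin{lemma}\label{L:weights}
$\E\|s_d(V)w_d-g_d\|_n^2\to0$.
\end{lemma}

\begin{lemma}\label{L:key}
$\E\sup_{w\in\W_d}|\langle w,p_d(V(\vartheta))\rangle_n|=o(\lambda_Nn^{-1/2})$.
\end{lemma}

\begin{lemma}\label{L:step}
$\E\|\Psi(\vartheta)-\Pn\psi+\I\Delta\|=o(\|\Delta\|+\lambda_Nn^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{T:main} and \ref{T:inf}]
By \eqref{W1} and \eqref{good}, $\|(\hat s_d-s_d(V))w_d\|_n=O_p(h\log n)=o_p(1)$ on block 1. Lemma \ref{L:weights} and the law of large numbers then give $\hat\I\overset{p}{\to}\I$.

Condition on blocks 0 and 1, restricted to an event of probability tending to one on which \eqref{good} holds and $\|\hat\I^{-1}-\I^{-1}\|$ is bounded by a deterministic sequence tending to zero. The ball in Step 3 then contains $\theta$, so
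\[
\|\bar\theta_{t-1}-\theta\|\le\min\{2h,\|\theta_{t-1}-\theta\|\}.
\]
Let $\bar\psi_t$ be the mean of $\psi$ on block $t$. Put $b_t=\E\|\theta_t-\theta\|$ and $R_t=\theta_t-\theta-\I^{-1}\bar\psi_t$. Block $t$ is independent of $\bar\theta_{t-1}$, and $\E\|\bar\psi_t\|\le Cn_t^{-1/2}$. Lemma \ref{L:step} and \eqref{est} therefore give constants $\delta_N\to0$ such that, for $2\le t\le T$,
\begin{equation}\label{rec}
\E\|R_t\|\le\delta_N(b_{t-1}+\lambda_Nn_t^{-1/2}),\qquad b_t\le\delta_Nb_{t-1}+C\lambda_Nn_t^{-1/2}.
\end{equation}

Let $\Sigma=\sum_{t=2}^Tn_tb_{t-1}$. We have $b_1\le h$, $n_2=O(\sqrt N)$, $n_{t+1}\le3n_t$, and $\sum_t\sqrt{n_t}=O(\sqrt N)$. The second inequality in \eqref{rec} gives
\[
\Sigma\le n_2h+3\delta_N\Sigma+C\lambda_N\sqrt N,
\]
so $\Sigma=O(\lambda_N\sqrt N)$. The first inequality then gives $\sum_tn_t\E\|R_t\|=o(\lambda_N\sqrt N)$. Hence
\[
\hat\theta-\theta=\I^{-1}\frac1{N-N_1}\sum_{i>N_1}\psi_i+o_p(\lambda_NN^{-1/2}).
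\]
Since $N_1=o(N)$, both theorems follow from the central limit theorem.
\end{proof}

\section{Proofs of Technical Lemmas}\label{A:lemmas}

For $v\in\V$, let $[v]$ denote the center of the cube of Step 2 that contains $v$.

\begin{proof}[Proof of Lemma \ref{L:cont}]
(i) Let $\vartheta\to\vartheta_0$. Each $\Pi_\vartheta$ is a contraction, so we may take $\xi=\phi(V(\vartheta_0),\tilde X)$ with $\phi$ bounded and continuous. We may then replace $\Pi_\vartheta\xi$ by $\mu_\vartheta(V(\vartheta))\equiv\Pi_\vartheta\phi(V(\vartheta),\tilde X)$.

With respect to the product of Lebesgue measure and the law of $\tilde X$, the pair $(V(\vartheta),\tilde X)$ has density $f_\vartheta(v,x)=f(v-x\vartheta|x)$. Continuity of translation in $L_1$ gives $\|f_\vartheta-f_{\vartheta_0}\|_1\to0$. Writing $\mu_\vartheta$ as a ratio of two integrals over $x$, we obtain
\[
\E|\mu_\vartheta(V(\vartheta))-\mu_{\vartheta_0}(V(\vartheta))|\le2\sup|\phi|\,\|f_\vartheta-f_{\vartheta_0}\|_1\to0.
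\]
Moreover, $\mu_{\vartheta_0}(V(\vartheta))\to\mu_{\vartheta_0}(V(\vartheta_0))$ in $L_1$. To see this, approximate $\mu_{\vartheta_0}$ by a bounded continuous function and use the convergence of the law of $V(\vartheta)$ in total variation. All these functions are bounded, so the convergence holds in $L_2$.

(ii) The operator $I-\Pi_\vartheta$ annihilates $p_d(V(\vartheta))$. By \eqref{dqm} and part (i),
\[
Q(\vartheta)=\Delta'\sum_d\E[p_d(V)g_dg_d']\,\Delta+o(\|\Delta\|^2).
\]
The matrix is positive definite because $\I$ is and $g_d=0$ where $p_d(V)=0$. Away from $\theta$, $Q$ is continuous by part (i) and positive by CB4(i). Compactness of $\Theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:pilot}]
\textbf{The estimate $\tilde\theta$.} Let $\vartheta$ belong to the net, and let $\pi:\R^q\to[0,1]^{\mathcal D}$ be constant on cells. The mean of $\|Y-\pi(V(\vartheta))\|^2$ over block 0 is a combination, with bounded coefficients, of frequencies of events $\{Y_d=1,\ V(\vartheta)\in\text{cell}\}$. There are $O(\log^CN)$ such events in all. The mean therefore differs from its expectation by $O_p(N^{-1/4}\log^CN)=o_p(h^4)$, uniformly in $(\vartheta,\pi)$.

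The expectation equals a constant plus $\E\|p(V)-\pi(V(\vartheta))\|^2$, and the latter is at least $Q(\vartheta)$. It is $O(h^4)$ when $\vartheta$ is the net point nearest to $\theta$ and $\pi$ agrees with $p$ at the centers of the cubes. This follows from CB3 on the cubes and from Chebyshev's inequality on the merged cell. Thus $Q(\tilde\theta)=O_p(h^4)$, and Lemma \ref{L:cont} gives $\tilde\theta-\theta=O_p(h^2)$.

\smallskip\noindent\textbf{The estimate $\hat s_d$.} We drop the subscript $d$. Let $\bar p(z)$ be the conditional mean of $p(V)$ on the box containing $z$. Given the box memberships, the outcomes in a box are independent Bernoulli variables with mean $\bar p$. By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{hoef}
|\sqrt{\hat p}-\sqrt{\bar p}|\le|\hat p-\bar p|^{1/2}\le N^{-1/18}\quad\text{on every full box.}
\end{equation}
Only $O(\log^CN)$ boxes meet $\{\|z\|\le1/h\}$. Those among them with probability at least $4N^{-1/4}$ are all full with probability tending to one. By CB2(i), the boxes that are not full then have total probability $O(h^2)$. We work on these two events.

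On the boxes of $Z$ and $Z^j$, the true index stays within $Ch$ of $V$. By CB3, $\sqrt{\bar p(Z)}$ and $\sqrt{\bar p(Z^j)}$ lie within $C\Lambda(V)h$ of $s(V)$ whenever they are defined. Together with \eqref{hoef}, this gives $\|\hat s-s(V)\|_2\le Ch$ and $\|\hat\nabla(Z)\|\le C\{1+\Lambda(V)\}$.

\smallskip\noindent\textbf{The estimate $\hat\ell_d$.} Let $h\,b(z)$ be the difference between the conditional mean of $X^{(1)}$ on the box of $z$ and the corresponding center, with $b=0$ on null boxes. Let $f_h$ be obtained by averaging $f(\cdot|x)$ over the cubes of side $h$. Under $f_h$ each such difference is zero, so $\E\|b(Z)\|\le C\|f-f_h\|_1\to0$. The law of $Z^j$ converges to that of $Z$ in total variation. Hence $b(Z^j)\overset{p}{\to}0$ as well, and both boxes are full with probability tending to one.

Let $\iota_j$ be the $j$th unit vector. Averaging the first-order expansion of $p$ at $V$ over the two boxes gives
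\[
\bar p(Z^j)-\bar p(Z)=h\nabla p(V)'\{\iota_j+b(Z^j)-b(Z)\}+o(h).
\]
If $s(V)>0$, dividing by $h\{\sqrt{\bar p(Z^j)}+\sqrt{\bar p(Z)}\}$ and using \eqref{hoef} shows that $\hat\nabla_j(Z)\overset{p}{\to}\partial_js(V)$. If $s(V)=0$, then $\nabla s(V)=0$ and both square roots are $o(h)$, so the same holds. Dominated convergence, with envelope $C\{1+\Lambda(V)\}\|\tilde X\|$, gives $\|\hat\ell-\ell\|_2\overset{p}{\to}0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:feas}]
We first count the vectors $(\chi(V_i(\vartheta)))_{i\le n}$ with $\chi\in\mathcal C_d(L,K)$ and $L^q\le K\le n$. Each of the $2qL$ step functions in \eqref{chi} splits the ordered sample into at most $K$ consecutive groups, which can be done in at most $(n+1)^K$ ways. There are at most $2^K$ sets $A$. Given these choices, the vector is determined by the signs of at most $Cn^2$ utility differences, which are linear forms in the $2qLK$ step heights. Any $a$ linear forms in $b$ variables have at most $\sum_{i\le b}2^i\binom ai\le(2a+1)^b$ sign patterns in $\{-,0,+\}^a$. The number of vectors is therefore at most $n^{CLK}$.

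Condition on $V_1(\vartheta),\dots,V_n(\vartheta)$. The entries of $\xi=(\xi_N(Z_i))_{i\le n}$ are then independent, centered, and bounded. Let $\mathbf P$ be the orthogonal projection onto the subspace of vectors that satisfy \eqref{W2} and vanish where $V_i(\vartheta)\notin\V$. Set $w^*=\mathbf P\xi$. For any fixed $x\in\R^n$ we have $\|\mathbf Px\|\le\|x\|$, so Hoeffding's inequality gives
\[
P(|x'w^*|>t\|x\|)\le2\exp(-t^2/C).
\]
Taking unit vectors and $t=\log n$ verifies \eqref{W1} with probability tending to one. Taking $t=r\sqrt{LK\log n}$ shows that \eqref{W3} fails for a given $(L,K)$ with probability at most $2n^{(C-r^2/C)LK}$. Since $r\to\infty$, the sum over the at most $n^2$ pairs $(L,K)$ tends to zero. Finally,
\[
\E\|w^*-\xi\|_n^2\le Cn^{-1}\E\operatorname{rank}(I-\mathbf P)\le C\{G^q/n+P(V(\vartheta)\notin\V)\}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:weights}]
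We fix one coordinate, drop $d$, and write $s=s(V)$ and $\mu=\E[\ell|V]=\ell-g$. Let $\zeta=\|\hat\ell-\ell\|_n+\|\hat s-s\|_n\log n$, so that $\E\zeta^2\to0$ by \eqref{good}. By \eqref{qp}, $\hat sw$ is the projection of $\hat\ell$ onto a convex set containing zero. Hence $\|\hat sw\|_n\le\|\hat\ell\|_n$ and
\begin{equation}\label{ui}
\|sw\|_n\le\|\ell\|_n+\zeta .
\end{equation}
Thus $\|sw-g\|_n^2$ is uniformly integrable, and it suffices to prove convergence in probability. Fix $\varepsilon>0$.

Truncate $\ell/s$ at a high level and apply $I-\Pi_\theta$. This gives a bounded $\xi$ with $\Pi_\theta\xi=0$ and $\|s\xi-g\|_2\le\varepsilon$. By Lemma \ref{L:cont}, $\xi_N=(I-\Pi_\vartheta)\xi$ converges to $\xi$ in $L_2$. Let $w^*$ be given by Lemma \ref{L:feas}. Since $w$ minimizes \eqref{qp}, with probability tending to one,
\begin{equation}\label{opt}
\|sw-\ell\|_n\le\|sw^*-\ell\|_n+2\zeta\le\|\mu\|_2+\varepsilon+o_p(1).
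\end{equation}

Next let $O$ be the open set of points near which $s(\cdot)$ is bounded away from zero. By CB3, the events $\{V\in O\}$ and $\{s>0\}$ agree almost surely, and $\mu=0$ outside them. The measure $s^{-2}dP_V$ is locally finite on $O$, so Lipschitz functions with compact support in $O$ are dense in its $L_2$ space. We can therefore choose such a function $\varphi$ with $\|\varphi(V)/s-\mu\|_2\le\varepsilon$. By \eqref{W1} and \eqref{W2},
\[
|\langle w,\varphi(V)\rangle_n|=|\langle w,\varphi(V)-\varphi([V(\vartheta)])\rangle_n|=O_p\{(h+r/G)\log n\}=o_p(1).
\]
With \eqref{ui}, this gives $|\langle sw,\mu\rangle_n|\le\varepsilon\|\ell\|_2+o_p(1)$. Also, $\langle g,\mu\rangle_n=o_p(1)$ by the law of large numbers. Using \eqref{opt},
\[
\|sw-g\|_n^2=\|sw-\ell\|_n^2-\|\mu\|_n^2+2\langle sw-g,\mu\rangle_n\le4\varepsilon\|\ell\|_2+\varepsilon^2+o_p(1).
\]
Since $\varepsilon$ is arbitrary, the result follows.
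\end{proof}

\begin{proof}[Proof of Lemma \ref{L:key}]
For a bounded function $\phi$ on $\V$, define the seminorm
\[
\|\phi\|_*=\E\sup_{w\in\W_d}|\langle w,\phi(V(\vartheta))\rangle_n|.
\]
The seminorm of a mixture is at most the mixture of the seminorms. By \eqref{W2}, $\|\cdot\|_*$ vanishes on $\mathcal P$. By \eqref{W1}, \eqref{W3}, Jensen's inequality, and CB2(iii),
\begin{align}
\|\phi\|_*&\le C\log n\int_\V|\phi|,\label{N1}\\
\|\chi\|_*&\le Cr\Big(\frac{LK\log n}{n}\int_\V\chi^2\Big)^{1/2}\quad\text{for }\chi\in\mathcal C_d(L,K),\ L^q\le K\le n.\label{N2}
\end{align}
We must bound $\|p_d\|_*$. Under CB5(b), Taylor expansion on each cube approximates $p_d$ by an element of $\mathcal P$ with uniform error $C(r/G)^{(q+1)/2}$. Since $G^{-(q+1)/2}$ has order $n^{-(q+1)/(2q+1)}$, \eqref{N1} gives $\|p_d\|_*=o(n^{-1/2})$. The other two cases take four steps.

\medskip\noindent\textbf{Step 1: approximation by step utilities.}
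Let $H_1,\dots,H_q$ be measurable subsets of $[-r,r)$. They are chosen in Step 3, and may be taken empty if CB5(a) is not assumed. Given $K$ and $e_j$, partition $[-r,r)$ into intervals such that on each interval $I$:
\begin{itemize}
\item[(a)] $|I|\le2r/K$;
\item[(b)] $|I\cap H_j|\le|H_j|/K$;
\item[(c)] the sign of $F_j(\cdot,e_j)$, in $\{-,0,+\}$, is constant;
\item[(d)] $F_j(\cdot,e_j)$ varies by at most $\{F_j(r,e_j)-F_j(-r,e_j)\}/K$.
\end{itemize}
By monotonicity, these requirements can be met separately with $K$, $K$, $3$, and $K$ intervals. The common refinement has at most $3K$ intervals and depends measurably on $e_j$. Let $\tau_j^K$ map each point to the midpoint of its interval. Then $F_j(\tau_j^K(\cdot),e_j)$ is a $3K$-step function that depends on $e$ only through $e_j$. Write $\tau^K(v)=(\tau_j^K(v_j))_{j\le q}$ and
\[
y(v,e)=y_d(F(v,e)),\qquad y^K(v,e)=y_d(F(\tau^K(v),e)).
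\]
For $\bar d\ne d$, let $D_{\bar d}^K(v,e)$ indicate that the pairwise comparison of $d$ with $\bar d$ has different outcomes at $F(v,e)$ and $F(\tau^K(v),e)$. Then $|y-y^K|\le\sum_{\bar d\ne d}D^K_{\bar d}$. We claim that, for every $e$ and $j$,
\begin{equation}\label{thin}
\int_\V D_{\bar d}^K(v,e)\,dv\le\frac{q(2r)^q}{K},\qquad
\int_\V1[v_j\in H_j]D_{\bar d}^K(v,e)\,dv\le\frac{q(2r)^{q-1}|H_j|}{K}.
\end{equation}
To see this, pass from $v$ to $\tau^K(v)$ one coordinate at a time. With the other coordinates fixed, the outcome of the comparison is a monotone binary function of the coordinate being changed. It is therefore nonconstant on at most one interval of the partition, and the outcome can change only if the coordinate lies in that interval. Now integrate over this coordinate first, using (a) or (b), and sum the $q$ terms.

\medskip\noindent\textbf{Step 2: chaining.}
Let $K_0=\lfloor G^{1/3}\rfloor$, and let $K_*$ be the number of the form $2^iK_0$ in $(n/6,n/3]$. With $K$ running over $K_0,2K_0,\dots,K_*/2$ and $e$ suppressed,
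\[
y(v)=y^{K_0}([v])+\{y^{K_0}(v)-y^{K_0}([v])\}+\sum_K\{y^{2K}(v)-y^K(v)\}+\{y(v)-y^{K_*}(v)\}.
\]
The first term belongs to $\mathcal P$. The second belongs to $\mathcal C_d(1,3K_0)$. It vanishes unless some $v_j$ lies in one of the at most $3K_0$ grid intervals that meet two intervals of the partition. Its support thus has measure at most $Cr^qK_0/G$, and \eqref{N2} bounds its seminorm by $Cn^{-1/2}G^{-1/6}\log n$. By \eqref{N1} and \eqref{thin}, the last term has seminorm at most $Cr^qn^{-1}\log n$. These bounds are uniform in $e$, so
\begin{equation}\label{chain}
\|p_d\|_*\le\sum_K\big\|\E[y^{2K}(\cdot,\epsilon)-y^K(\cdot,\epsilon)]\big\|_*+o(n^{-1/2}).
\end{equation}
For every $e$, the function $y^{2K}-y^K$ belongs to $\mathcal C_d(1,6K)$. By \eqref{N2} and \eqref{thin},
\begin{equation}\label{link}
\|y^{2K}(\cdot,e)-y^K(\cdot,e)\|_*\le Cr^{1+q/2}(n^{-1}\log n)^{1/2}.
\end{equation}
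The sum in \eqref{chain} has $O(\log n)$ terms. Hence $\|p_d\|_*=o(n^{-1/2}\log^2n)$, which proves the lemma when CB5 fails.

\medskip\noindent\textbf{Step 3: sampling on a product grid.}
Now assume CB5(a). Set
\[
M=n^\nu,\qquad L=\lceil M^4\rceil,\qquad\delta=2qM/K_0 .
\]
Since $K_0$ grows like a positive power of $n$, we can fix $\nu>0$ so small that $L^q\le K_0$ and $\delta^{\alpha/2}\le L^{-2}$ for large $n$. Let $H_j=\{v\in[-r,r):\kappa_j(v,\delta)>\delta^{\alpha/2}\}$. Because $\exp(Cr)=\log^Cn$, condition \eqref{spread} and Markov's inequality give
\begin{equation}\label{bad}
|H_j|\le CL^{-2}\log^Cn,\qquad\kappa_j(v,\delta)\le L^{-2}+1[v\in H_j]\quad\text{on }[-r,r).
\end{equation}
Define
\[
\mathcal E=\{e:\ c(e)\le M\text{ and }|F_j(\pm r,e_j)|\le M\text{ for all }j\}.
\]
By CB5(a) and Markov's inequality, $P(\epsilon\notin\mathcal E)=O(\log^{-2}n)$. By \eqref{link}, the event $\{\epsilon\notin\mathcal E\}$ contributes $O(r^{1+q/2}(n\log n)^{-1/2})=o(n^{-1/2})$ to the sum in \eqref{chain}.

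Independently of the data, draw mutually independent variables $e_{jl}$, for $j\le q$ and $l\le L$, with $e_{jl}$ distributed as $\epsilon_j$. Also draw an independent variable $\omega$, uniform on $[0,M]$. Let $\E'$ denote expectation over these draws. For $m\in\{1,\dots,L\}^q$, put $e^m=(e_{1m_1},\dots,e_{qm_q})$, and define
\[
A=\{m:\ e^m\in\mathcal E,\ \omega\le c(e^m)\},\qquad
\chi_K(v)=\sum_{m\in A}\{y^{2K}(v,e^m)-y^K(v,e^m)\}.
\]
The $j$th step function depends only on $e_{jm_j}$, so $\chi_K\in\mathcal C_d(L,6K)$. Each $e^m$ has the product of the marginals as its law, and it is accepted with probability $1[e^m\in\mathcal E]\,c(e^m)/M$. Therefore
\begin{equation}\label{mix}
\E\big[\{y^{2K}(v,\epsilon)-y^K(v,\epsilon)\}1[\epsilon\in\mathcal E]\big]=M\,\E'[L^{-q}\chi_K(v)].
\end{equation}

\medskip\noindent\textbf{Step 4: the gain from averaging.}
We claim that, for all $K\ge K_0$ and $\bar d\ne d$,
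\begin{equation}\label{gain}
\E'\int_\V\Big\{L^{-q}\sum_{m\in A}D^K_{\bar d}(v,e^m)\Big\}^2dv\le\frac{C\log^Cn}{KL^2}.
\end{equation}
Let $\mathcal J=\{j:a_{dj}\ne a_{\bar dj}\}$. If $\mathcal J$ has one element, then $D^K_{\bar d}=0$ by (c). Suppose it has at least two. The left side of \eqref{gain} is at most the average, over all pairs $(m,\bar m)$, of
\[
\Gamma(m,\bar m)=\E'\int_\V D^K_{\bar d}(v,e^m)\,D^K_{\bar d}(v,e^{\bar m})\,1[e^{\bar m}\in\mathcal E]\,dv .
\]
The pairs that agree on all of $\mathcal J$ form a fraction at most $L^{-2}$ of all pairs. For these, $\Gamma\le Cr^q/K$ by \eqref{thin}.

For any other pair, choose $j\in\mathcal J$ with $m_j\ne\bar m_j$. If $e^{\bar m}\in\mathcal E$ and $D^K_{\bar d}(v,e^{\bar m})=1$, then (d) implies
\[
|(a_d-a_{\bar d})'F(v,e^{\bar m})|\le2qM/K\le\delta .
\]
Condition on all draws except $e_{j\bar m_j}$. This fixes $D^K_{\bar d}(v,e^m)$. The utility difference above equals $\pm F_j(v_j,e_{j\bar m_j})$ plus a fixed number, so the displayed event has conditional probability at most $\kappa_j(v_j,\delta)$. By \eqref{bad} and both parts of \eqref{thin},
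\[
\Gamma(m,\bar m)\le\E'\int_\V D^K_{\bar d}(v,e^m)\{L^{-2}+1[v_j\in H_j]\}\,dv\le\frac{C\log^Cn}{KL^2}.
\]
This proves \eqref{gain}.

Since $|y^{2K}-y^K|\le\sum_{\bar d\ne d}(D_{\bar d}^{K}+D_{\bar d}^{2K})$, the same bound, with a larger constant, holds for $\E'\int_\V(L^{-q}\chi_K)^2$. By \eqref{N2} and Jensen's inequality, the function in \eqref{mix} has seminorm at most
\[
CMr\Big(\frac{LK\log n}{n}\cdot\frac{\log^Cn}{KL^2}\Big)^{1/2}\le\frac{C\log^Cn}{M\sqrt n},
\]
where we used $L\ge M^4$. The sum over the $O(\log n)$ values of $K$ is $o(n^{-1/2})$, because $M=n^\nu$. In view of \eqref{chain}, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:step}]
We treat the three terms of \eqref{decomp} in turn, writing $s_d=s_d(V)$. The first term minus $\Pn\psi$ equals
\[
\sum_d\Pn[(w_d-g_d/s_d)\{Y_d-p_d(V)\}].
\]
Given the covariates in the block, the weights are fixed, and the summands are centered and independent across observations. The conditional second moment is thus at most $Cn^{-1}\sum_d\|s_dw_d-g_d\|_n^2$. By Lemma \ref{L:weights}, the expected norm is $o(n^{-1/2})$.

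For the second term, put $\sigma_d=s_d(V(\vartheta))-s_d(V)$, so that $p_d(V(\vartheta))-p_d(V)=2s_d\sigma_d+\sigma_d^2$. By \eqref{W1} and CB3,
\[
\E\|\Pn[w_d\sigma_d^2]\|\le C\|\Delta\|^2\log n=o(\|\Delta\|).
\]
By Lemma \ref{L:weights}, \eqref{dqm}, and the Cauchy--Schwarz inequality,
\[
\E\|\Pn[2s_dw_d\sigma_d]-\Pn[g_d\ell_d']\Delta\|=o(\|\Delta\|).
\]
Also, $\sum_d\Pn[g_d\ell_d']$ converges in $L_1$ to $\sum_d\E[g_d\ell_d']=\I$. The second term therefore equals $-\I\Delta$ up to an error of expected norm $o(\|\Delta\|)$. Lemma \ref{L:key}, applied to each coordinate, bounds the third term.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Ahn, H., H. Ichimura, J. L. Powell, and P. A. Ruud} (2018): ``Simple estimators for invertible index models,'' \emph{Journal of Business \& Economic Statistics}, 36, 1--10.

\textsc{Allen, R. and J. Rehbeck} (2022): ``Latent complementarity in bundles models,'' \emph{Journal of Econometrics}, 228, 322--341.

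\textsc{Bickel, P. J.} (1982): ``On adaptive estimation,'' \emph{The Annals of Statistics}, 10, 647--671.

\textsc{Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner} (1993): \emph{Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press.

\textsc{Chen, X., W. Y. Gao, and L. Wen} (2025): ``ReLU-based and DNN-based generalized maximum score estimators,'' arXiv:2511.19121.

\textsc{Dalalyan, A., A. Juditsky, and V. Spokoiny} (2008): ``A new algorithm for estimating the effective dimension-reduction subspace,'' \emph{Journal of Machine Learning Research}, 9, 1647--1678.

\textsc{Donkers, B. and M. Schafgans} (2008): ``Specification and estimation of semiparametric multiple-index models,'' \emph{Econometric Theory}, 24, 1584--1606.

\textsc{Dudley, R. M.} (1999): \emph{Uniform Central Limit Theorems}, Cambridge University Press.

\textsc{Federer, H.} (1969): \emph{Geometric Measure Theory}, Springer.

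\textsc{Fox, J. T. and N. Lazzati} (2017): ``A note on identification of discrete choice models for bundles and binary games,'' \emph{Quantitative Economics}, 8, 1021--1036.

\textsc{Frostig, R., R. Ge, S. M. Kakade, and A. Sidford} (2015): ``Competing with the empirical risk minimizer in a single pass,'' in \emph{Proceedings of the 28th Conference on Learning Theory}.

\textsc{Gao, F. and J. A. Wellner} (2007): ``Entropy estimate for high-dimensional monotonic functions,'' \emph{Journal of Multivariate Analysis}, 98, 1751--1764.

\textsc{Gentzkow, M.} (2007): ``Valuing new goods in a model with complementarity: Online newspapers,'' \emph{American Economic Review}, 97, 713--744.

\textsc{Gu, Y., Q. Yin, T. Cai, and J. Fan} (2026): ``Optimally taming biases in black-box models for efficient semiparametric estimation,'' arXiv:2606.06368.

\textsc{Han, A. K.} (1987): ``Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator,'' \emph{Journal of Econometrics}, 35, 303--316.

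\textsc{Hirshberg, D. A. and S. Wager} (2021): ``Augmented minimax linear estimation,'' \emph{The Annals of Statistics}, 49, 3206--3227.

\textsc{Hristache, M., A. Juditsky, J. Polzehl, and V. Spokoiny} (2001): ``Structure adaptive approach for dimension reduction,'' \emph{The Annals of Statistics}, 29, 1537--1566.

\textsc{Ichimura, H. and L.-F. Lee} (1991): ``Semiparametric least squares estimation of multiple index models: Single equation estimation,'' in \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}, Cambridge University Press.

\textsc{Khan, S., F. Ouyang, and E. Tamer} (2021): ``Inference on semiparametric multinomial response models,'' \emph{Quantitative Economics}, 12, 743--777.

\textsc{Kitamura, Y. and J. Stoye} (2018): ``Nonparametric analysis of random utility models,'' \emph{Econometrica}, 86, 1883--1909.

\textsc{Lee, L.-F.} (1995): ``Semiparametric maximum likelihood estimation of polychotomous and sequential choice models,'' \emph{Journal of Econometrics}, 65, 381--428.

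\textsc{Ma, Y. and L. Zhu} (2013): ``Efficient estimation in sufficient dimension reduction,'' \emph{The Annals of Statistics}, 41, 250--268.

\textsc{Ouyang, F. and T. T. Yang} (2023): ``Semiparametric discrete choice models for bundles,'' arXiv:2306.04135.

\textsc{Pisier, G.} (1981): ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\textsc{Ritov, Y. and P. J. Bickel} (1990): ``Achieving information bounds in non and semiparametric models,'' \emph{The Annals of Statistics}, 18, 925--938.

\textsc{Wang, R.} (2023): ``Testing and identifying substitution and complementarity patterns,'' arXiv:2304.00678.

\textsc{Zubizarreta, J. R.} (2015): ``Stable weights that balance covariates for estimation with incomplete outcome data,'' \emph{Journal of the American Statistical Association}, 110, 910--922.

\endgroup
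\end{document}
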